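# Inadmissibility and Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time-invariant linear smoothers with exponentially decaying weights are admissible for an arbitrary stationary signal in Gaussian white noise. The risk is mean squared error per unit time, and the competitors are all time-invariant estimators with fading memory, linear or not. A smoother is admissible if and only if its transfer function is Hermitian with eigenvalues in $[0,1]$ and the orders $p_j$ of its unit roots satisfy $\sum_j p_j^2/(2p_j+1)\le 2$. In particular, the Kalman smoother of the random walk model is admissible in $\mathbb R^6$ and inadmissible in $\mathbb R^7$, the dimension at which the random string becomes transient. Some standard smoothers are inadmissible already in $\mathbb R^1$. In every inadmissible case we construct a dominating estimator.

*MSC2020:* Primary 62C15; secondary 62M20, 60G15, 60J45.

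*Keywords:* Inadmissibility, Kalman smoother, Stein phenomenon, unit root, random string.

## 1. Introduction

Two classical questions have the same answer. The usual estimator of a normal mean in $\mathbb R^d$ is admissible exactly when $d\le2$ [18], and Brownian motion in $\mathbb R^d$ is recurrent exactly when $d\le 2$. Brown [3] explained this by attaching a diffusion to each generalized Bayes estimator. Johnstone [12] developed a parallel theory for Poisson means, and Eaton [8] gave a general sufficient condition for admissibility in terms of recurrence. For linear estimators the classification is due to Cohen [4]: $SX$ is admissible if and only if the matrix $S$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one.

Takanashi and McAlinn [20, 21] proposed extending this correspondence to Lévy processes, whose critical dimension need not be two. Their method is to compare the Bayes risk difference with the Donsker–Varadhan rate function [7], and they leave the construction of dominating procedures open. We use none of their results, but their method suggests our question. The rate function is a cost *per unit time* of a stationary process. What becomes of Stein's phenomenon when the unknown is itself a stationary process and risk is measured per unit time?

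This is the usual setting for smoothing a time series. The smoothers of Kalman, Whittaker and Hodrick–Prescott are formal Bayes rules for priors with unit roots, which are the time series counterparts of the uniform prior. Cohen's theorem does not settle their admissibility here, because shrinking finitely many unpenalized directions saves nothing per unit time. An improvement has to act all along the series, and corrections made at different times interfere with one another.

We solve this problem for all linear smoothers with exponentially decaying weights. In Cohen's count, a unit root of order $p$ contributes $p$ unpenalized directions. We prove that the correct weight per unit time is $p^2/(2p+1)$, and that admissibility holds exactly when the total weight is at most two. For the random walk prior, Stein's phenomenon therefore begins in dimension seven. For comparison, we also show that a random walk *forecast* is admissible over stationary series exactly when the walk is recurrent. Forecasting and smoothing thus have different critical dimensions.

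### 1.1. Notation

Sequences $x=(x_t)_{t\in\mathbb Z}$ take values in $\mathbb R^d$, and $(\tau_tx)_s=x_{s+t}$. Put $\langle t\rangle=1+|t|$ and
$$\mathcal K_{B,k}=\{x:|x_t|\le B\langle t\rangle^k\text{ for all }t\}.$$
These sets are compact under coordinatewise convergence. A sequence is *tempered* if it lies in one of them. A stationary sequence with finite variance is almost surely tempered.

A filter $(Ax)_t=\sum_sA_sx_{t-s}$ has transfer function $A(\omega)=\sum_sA_se^{-is\omega}$ and adjoint $A^*$. Spectral densities are taken with respect to $d\omega/2\pi$. Matrix inequalities are in the positive semidefinite order. Positive constants $c,C$ may change from line to line. They may depend on the smoother, but not on the signal or on the scale parameters $s,\varepsilon,\ell_j,r,L$ introduced below.

## 2. Main Results

### 2.1. Stationary signals and the Bayes risk difference

We observe
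$$X_t=\theta_t+Z_t,\qquad t\in\mathbb Z,$$
where the $Z_t$ are independent $N(0,I_d)$ vectors, independent of $\theta$. The law $\pi$ of $\theta$ is unknown and ranges over the set $\mathcal P$ of all stationary laws with $E|\theta_0|^2<\infty$.

An estimator is a measurable $\mathbb R^d$-valued function $\delta$ of a tempered sequence. It estimates $\theta_t$ by $\delta(\tau_tX)$ and has risk
$$R(\pi,\delta)=E_\pi|\delta(X)-\theta_0|^2 .$$
A *linear smoother* is a filter $S$ with real $d\times d$ coefficients that decay exponentially. We write $\delta_S(x)=(Sx)_0$ and $Q=I-S$.

An infinite record allows improvements of no statistical interest. For example, one can output zero whenever the long-run average of $|X_t|^2$ equals $d$. We exclude these by a weak form of the fading memory condition of systems theory [2].

**Definition 2.1.** An estimator $\delta$ is *local* if $\delta(\theta^n+Z)\to\delta(\theta+Z)$ in probability whenever deterministic sequences $\theta^n$ converge coordinatewise to $\theta$ within one set $\mathcal K_{B,k}$. A smoother $S$ is *admissible* if no local $\delta$ satisfies $R(\pi,\delta)\le R(\pi,\delta_S)$ for all $\pi\in\mathcal P$, with strict inequality for some $\pi$.

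Linear smoothers are local. By Lusin's theorem, so is every measurable function of finitely many observations. The class is closed under continuous combinations and uniform limits. Theorem 2.5 will show that the same threshold appears with no restriction on the estimator.

The Bayes rule is $\delta^\pi(X)=E_\pi[\theta_0\mid X]$, and the Bayes risk difference is
$$\Delta(\pi)=R(\pi,\delta_S)-R(\pi,\delta^\pi)=E_\pi|\delta_S(X)-\delta^\pi(X)|^2 .$$
Blyth's method [1] takes the following form.

**Lemma 2.2.** *Suppose that for one set $\mathcal K=\mathcal K_{B,k}$ there are $\pi_n\in\mathcal P$ with $\pi_n(\mathcal K)>0$ and $\Delta(\pi_n)/\pi_n(\mathcal K)\to0$. Then $S$ is admissible.*

*Proof.* See Appendix B. ∎

### 2.2. Equivalence between admissibility and the unit root condition

The first of our two conditions is
$$S(\omega)\text{ is Hermitian and }0\le S(\omega)\le I\text{ for all }\omega. \tag{H}$$

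To state the second, we use Rellich's theorem [13, Chapter II, §6]: a Hermitian matrix depending analytically on one real variable has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

Assume (H) and $\det Q\not\equiv0$. Then $\det Q$ has finitely many zeros on $\mathbb R/2\pi\mathbb Z$. At each zero, list every eigenvalue branch of $Q$ that vanishes there, with multiplicity. This gives frequencies $\omega_j$, eigenvalues $\lambda_j(\omega)$, unit eigenvectors $e_j(\omega)$ and integers $p_j\ge1$, for $1\le j\le J$, such that
$$\lambda_j(\omega)\asymp|\omega-\omega_j|^{2p_j}\quad\text{near }\omega_j. \tag{1}$$
A frequency may occur several times in the list. Roots at $\omega$ and $-\omega$ are counted separately when these points differ.

**Definition 2.3.** We call $(\omega_j,p_j)$ a *unit root of order $p_j$*. The *index* of $S$ is
$$\kappa(S)=\sum_{j=1}^J\frac{p_j^2}{2p_j+1}.$$
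If $\det Q\equiv0$, we set $\kappa(S)=\infty$.

Our main result is the following classification.

**Theorem 2.4.** *A linear smoother $S$ is admissible if and only if (H) holds and $\kappa(S)\le2$.*

The next theorem describes the improvement.

**Theorem 2.5.** *Assume (H).*

*(a) If $\kappa(S)>2$, there are $n\ge1$, $c>0$ and a bounded function $\gamma$, continuous on every $\mathcal K_{B,k}$, such that*
$$R(\pi,\delta_S+\gamma)\le R(\pi,\delta_S)-c\,E_\pi\exp\Big(-\frac14\sum_{t=0}^{n-1}|\theta_t|^2\Big)\quad\text{for all }\pi\in\mathcal P. \tag{2}$$

*(b) If $\kappa(S)\le2$, let $n\ge1$ and let $V$ be any positive continuous function on $\mathbb R^{nd}$. Then no estimator, local or not, satisfies*
$$R(\pi,\delta)\le R(\pi,\delta_S)-E_\pi V(\theta_0,\dots,\theta_{n-1})\quad\text{for all }\pi\in\mathcal P.$$

Penalizing the squared $p$th differences of the signal with weight $\lambda>0$ gives Whittaker's smoother [22],
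$$S(\omega)=\big(1+\lambda|1-e^{-i\omega}|^{2p}\big)^{-1}I_d .$$
It has $d$ unit roots of order $p$, so its index is $dp^2/(2p+1)$.

**Corollary 2.6.** *For every $\lambda>0$:*

- *For $p=1$, the Kalman smoother of the random walk model, $S$ is admissible if and only if $d\le6$.*
- *For $p=2$, the Hodrick–Prescott filter [11], $S$ is admissible if and only if $d\le2$.*
- *For $p=3,4$, $S$ is admissible if and only if $d=1$.*
- *For $p\ge5$, $S$ is inadmissible in every dimension.*

The improvement also holds for individual signals.

**Corollary 2.7.** *Assume (H) and $\kappa(S)>2$, and let $\delta=\delta_S+\gamma$. For each $B$ there are $c_B>0$ and $T_B$ such that every deterministic signal with $\sup_t|\theta_t|\le B$ satisfies*
$$\sum_{t=1}^TE|\delta(\tau_tX)-\theta_t|^2\le\sum_{t=1}^TE|(SX)_t-\theta_t|^2-c_BT\qquad(T\ge T_B).$$

*Proof.* The risk difference at time zero is a continuous function of $\theta$ on the compact shift-invariant set $\mathcal K_{B,0}$. Take $c_B=\frac c2e^{-nB^2/4}$. Suppose the assertion fails along signals $\theta^i$ and lengths $T_i\to\infty$. A weak limit point of the empirical laws of $\tau_1\theta^i,\dots,\tau_{T_i}\theta^i$ is then stationary and violates (2). ∎

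The closest earlier results are Cohen's theorem [4] and its Hilbert space extension by Mandelbaum [15]. Both concern total squared error. Stein [19] and Li and Hwang [14] combine shrinkage with smoothing, and Manton, Krishnamurthy and Poor [16] use James–Stein shrinkage within state filters. Greenshtein, Mansura and Ritov [10] improve Kalman-type estimators asymptotically by an empirical Bayes correction learned from the whole record. To our knowledge, neither the index $\kappa$ nor the critical dimension in the first case of Corollary 2.6 has appeared in an admissibility theorem for smoothers.

### 2.3. Priors that establish admissibility

Let $\bar p=\max(1,p_1,\dots,p_J)$ and $\mathcal K_*=\mathcal K_{4\sqrt d,\,\bar p+2}$.

**Theorem 2.8.** *Assume (H) and $\kappa(S)\le2$. Then there are $\pi_n\in\mathcal P$ with $\pi_n(\mathcal K_*)>0$ and $\Delta(\pi_n)/\pi_n(\mathcal K_*)\to0$.*

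*Proof.* See Appendix C. ∎

When $\kappa<2$, Gaussian priors suffice. They achieve $\Delta(\pi)\le C\varepsilon$ and $\pi(\mathcal K_*)\ge c\varepsilon^{\kappa/2}$. When $\kappa=2$ these two bounds have the same order. We then tilt a Gaussian prior toward paths that come close to zero on many time scales, which gains a logarithmic factor.

Theorem 2.8 and Lemma 2.2 prove sufficiency in Theorem 2.4. Theorem 2.8 also proves Theorem 2.5(b), since an estimator of the kind described there would force $\Delta(\pi)\ge(\min_{\mathcal K_*}V)\,\pi(\mathcal K_*)$ for all $\pi$.

For necessity, Appendix D constructs a dominating linear smoother when (H) fails, and Section 4 proves Theorem 2.5(a).

## 3. Forecasts and smoothers as Markov processes

This section relates the index to transience. The proofs of the results in Section 2 do not depend on it.

We begin with forecasting. Let $f$ be a positive continuous density on $\mathbb R^d$, with no symmetry or moment assumption. The random walk forecast of $X_0$ is the density $f(\cdot-X_{-1})$. We compare it with all positive, jointly continuous predictive densities $q(x_0\mid x_{-k},\dots,x_{-1})$, where $k$ is finite and arbitrary. The unknown is the law of a bounded stationary series $X$, and the risk is $-E\log q(X_0\mid X_{-k},\dots,X_{-1})$.

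**Theorem 3.1.** *The random walk forecast is admissible in this problem if and only if the random walk with step density $f$ is recurrent.*

*Proof.* See Appendix E. ∎

By the classical recurrence criteria, the Gaussian forecast is admissible for $d\le2$ only, the Cauchy forecast for $d=1$ only, and the symmetric stable forecast of index $\alpha<1$ in no dimension. These are the thresholds considered in [20] for a fixed location parameter.

For smoothing, the relevant Markov process is different. Formally, $S$ is the Bayes rule whose marginal density is $\exp(-\frac12\langle x,Qx\rangle)$. Up to a time change, Brown's diffusion for this marginal is
$$dY(\sigma)=-QY(\sigma)\,d\sigma+\sqrt2\,d\mathbf B(\sigma),$$
where $\mathbf B$ has independent Brownian coordinates. Its state is an entire sequence.

**Example 1** (Random walk prior and the random string). For $p=1$ in Corollary 2.6, $Q(\omega)\sim\lambda\omega^2I_d$ near zero. At long wavelengths, Brown's diffusion is therefore the stochastic heat equation, which is Funaki's random string [9]. Mueller and Tribe [17] proved that the stationary pinned string in $\mathbb R^d$ is recurrent if and only if $d\le6$. Thus the Kalman smoother is admissible in exactly the dimensions in which the string is recurrent.

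A heuristic scaling argument explains the general weight. Near a root of order $p$, a stretch of $\ell$ sites relaxes in diffusion time $\ell^{2p}$, so it fills a space-time volume $v=\ell^{2p+1}$. The differences of orders $0,\dots,p-1$ have sizes $\ell^{p-1/2},\dots,\ell^{1/2}$. They are all of order one with probability about $\ell^{-p^2/2}$. Giving every root the same volume $v$ yields about $v^{1-\kappa/2}$ returns to the origin. Similar power counting occurs for Gaussian manifolds attracted to a point [6].

**Example 2** (Seasonal models). The seasonal random walk of period $m$ gives $S(\omega)=(1+\lambda|1-e^{-im\omega}|^2)^{-1}I_d$, so $\kappa=md/3$. For a single series, the quarterly smoother is admissible. The day-of-week and monthly smoothers are inadmissible.

**Example 3** (Common trends). For a multivariate random walk prior whose increment covariance has rank $r$, the smoother has $r$ roots of order one. It is admissible if and only if there are at most six common trends.

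**Example 4** (Iterated smoothing). Smoothing the residuals repeatedly replaces $Q$ by $Q^k$, and hence each $p_j$ by $kp_j$. For a single series, the iterated Hodrick–Prescott filter is admissible for $k\le2$ and inadmissible for $k\ge3$.

## 4. Construction of the dominating estimator

In this section we prove Theorem 2.5(a). The proof has three steps:

1. Choose, at each scale, finitely many directions that move a fixed window of the data a long way but have little $Q$-energy.
2. Shrink along these directions with a Gaussian weight, chosen so that Stein's unbiased risk estimate [19] telescopes across scales.
3. Bound the interference between all times and scales, using $\kappa>2$.

From (1) we use only the upper bound. If $\det Q\equiv0$, some eigenvalue branch vanishes identically near $\omega=0$. In that case we treat this branch as a single root of order $5$ and read $\kappa$ as $25/11$. So we may write
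$$\kappa/2=1+4\eta,\qquad\eta>0 .$$

Let $N=\sum_jp_j$, and define the sequences
$$v_{jk}(t)=\frac1{k!}\,\partial_\omega^k\big(e^{it\omega}e_j(\omega)\big)\Big|_{\omega=\omega_j},\qquad0\le k<p_j. \tag{3}$$
Let $Wx=(x_0,\dots,x_{n-1})$. By Lemma A.1, we can fix $n$ so that the $N$ vectors $Wv_{jk}$ are linearly independent.

**Lemma 4.1.** *There are $s_0$ and real $d\times2N$ matrices $\Phi_s(t)$, continuous in $s\ge s_0$ and rapidly decreasing in $t$, with the following property. Regard $\Phi_s$ as a map from $\mathbb R^{2N}$ to sequences, and put*
$$H_s=\Phi_s^\top Q\Phi_s,\qquad\Gamma_s=W\Phi_s\Phi_s^\top W^\top,\qquad\Sigma_s=I+2\int_{s_0}^s\Gamma_r\,dr .$$
*Then*
$$\sum_t\|\Phi_s(t)\|\le Ce^{s/2},\qquad\operatorname{tr}H_s\le\eta,\qquad\Gamma_s\le C\Sigma_s,\qquad\det\Sigma_s\ge ce^{\kappa s}.$$

*Proof.* Put $\ell_j=e^{s/(2p_j+1)}$. Choose real $b_{jk}\in C_c^\infty(-1,1)$ with
$$\frac1{2\pi}\int u^mb_{jk}(u)\,du=1_{\{m=k\}}\qquad(0\le m<p_j).$$
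For $s_0$ large and $s\ge s_0$, define
$$\varphi_{jk}(t)=\frac{\ell_j^{p_j+1/2}}{2\pi}\int b_{jk}\big(\ell_j(\omega-\omega_j)\big)\,e^{it\omega}e_j(\omega)\,d\omega .$$
Integration by parts gives $|\varphi_{jk}(t)|\le C_m\ell_j^{p_j-1/2}(1+|t|/\ell_j)^{-m}$ for every $m$. Hence $\sum_t|\varphi_{jk}(t)|\le Ce^{s/2}$. Parseval's identity and (1) give $\langle\varphi_{jk},Q\varphi_{jk}\rangle\le C$. Taylor's formula gives
$$W\varphi_{jk}=\ell_j^{p_j-k-1/2}\,Wv_{jk}+O(\ell_j^{-1/2}). \tag{4}$$

Let the columns of $\Phi_s$ be $\beta\operatorname{Re}\varphi_{jk}$ and $\beta\operatorname{Im}\varphi_{jk}$. The first two assertions hold for a small constant $\beta>0$. It suffices to prove the other two for $s\ge s_0+1$.

Let $r\in[s-1,s]$. By (4), each column of $W\Phi_s$ is a bounded multiple of the corresponding column of $W\Phi_r$, plus a bounded vector. Thus $\Gamma_s\le C(I+\Gamma_r)$. Integrating over $r$ gives $\Gamma_s\le C\Sigma_s$.

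Finally, $2\Gamma_s\ge\beta^2\sum_{j,k}(W\varphi_{jk})(W\varphi_{jk})^*$. By (4) and linear independence, the Gram determinant of the vectors $W\varphi_{jk}$ is, for $s_0$ large, at least
$$c\prod_{j,k}\ell_j^{2p_j-2k-1}=c\prod_j\ell_j^{p_j^2}=ce^{\kappa s}.$$
So $\det(I+2\Gamma_s)\ge ce^{\kappa s}$. Monotonicity and concavity of $\log\det$ now give
$$\log\det\Sigma_s\ge\int_{s-1}^s\log\det(I+2\Gamma_r)\,dr\ge\kappa s-C. \qquad ∎$$

At scale $s$, let $D$ denote the gradient along the columns of $\Phi_s$, so that $DF(x)=\nabla_yF(x+\Phi_sy)|_{y=0}$. For a constant $a>0$ to be chosen, put
$$U_s(x)=\frac{a\,e^{2\eta s}}{\sqrt{\det\Sigma_s}}\exp\Big(-\frac12(Wx)^\top\Sigma_s^{-1}Wx\Big),\qquad z_s(x)=\Phi_s^\top Qx .$$
Then $Dz_s=H_s\ge0$. Since $\partial_s\Sigma_s=2\Gamma_s$, the heat equation for Gaussian densities gives
$$D\cdot DU_s=\partial_sU_s-2\eta U_s. \tag{5}$$

The bound $\Gamma_s\le C\Sigma_s$ gives $|DU_s|^2\le CU_s^2\,(Wx)^\top\Sigma_s^{-1}Wx\le CU_s\sup U_s$. By the determinant bound, there is therefore a constant $C_1$, independent of $a$, such that $\rho_s=C_1ae^{-(1+2\eta)s}$ satisfies
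$$U_s\le\rho_s,\qquad4|DU_s|^2\le\rho_sU_s. \tag{6}$$

Define
$$g_s=\frac{U_sz_s}{\max(1,\,U_s|z_s|/\rho_s)},\qquad f_s=DU_s+g_s .$$
The correction to the smoother is
$$\gamma(x)=\int_{s_0}^\infty\gamma_s(x)\,ds,\qquad\gamma_s(x)=\sum_t\Phi_s(-t)\,f_s(\tau_tx). \tag{7}$$
We have $|f_s|\le2\rho_s$, so $|\gamma_s|\le Ce^{s/2}\rho_s$. Thus $\gamma$ is bounded. By dominated convergence it is continuous on every $\mathcal K_{B,k}$, and hence local.

**Lemma 4.2.** *Let $G_s=\eta U_s+\frac12|g_s||z_s|$. Then*
$$f_s\cdot z_s-D\cdot f_s\ge-\partial_sU_s+G_s,\qquad|f_s|^2\le C\rho_sG_s,$$
*where $C$ does not depend on $a$.*

Here, on the set $\{U_s|z_s|\le\rho_s\}$, derivatives of $g_s$ are taken to be those of $U_sz_s$. This is the true derivative almost everywhere on each line parallel to a column of $\Phi_s$.

*Proof.* We drop the subscript $s$. Where $U|z|\le\rho$, we have $g=Uz$ and $D\cdot g=DU\cdot z+U\operatorname{tr}H$. The terms $DU\cdot z$ cancel, leaving
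$$f\cdot z-D\cdot f=-D\cdot DU-U\operatorname{tr}H+|g||z| .$$
Where $U|z|>\rho$, we have $g=\rho z/|z|$, so $D\cdot g\le\rho\operatorname{tr}H/|z|\le U\operatorname{tr}H$. Also $|DU|\le\rho/2=|g|/2$ by (6). Therefore
$$f\cdot z-D\cdot f\ge-D\cdot DU-U\operatorname{tr}H+\tfrac12|g||z| .$$
In both cases, the first claim follows from (5) and $\operatorname{tr}H\le\eta$.

For the second claim, $|g|\le U|z|\le\rho|z|$. Hence $|f|^2\le2|DU|^2+2|g|^2\le\frac12\rho U+2\rho|g||z|$. ∎

*Proof of Theorem 2.5(a).* Fix $\pi\in\mathcal P$. Since $SX-\theta=Z-QX$,
$$R(\pi,\delta_S)-R(\pi,\delta_S+\gamma)=2E\big[\gamma(X)\cdot(QX-Z)_0\big]-E|\gamma(X)|^2. \tag{8}$$
By stationarity and Stein's identity,
$$E\big[\gamma_s(X)\cdot(QX-Z)_0\big]=E\big[f_s(X)\cdot\Phi_s^\top(QX-Z)\big]=E\big[(f_s\cdot z_s-D\cdot f_s)(X)\big].$$
To justify the second equality, take one column of $\Phi_s$ at a time. Split $Z$ into its projection on that column and an independent remainder, and integrate by parts along the resulting line. On this line $f_s$ is bounded and locally Lipschitz, with derivative $O(1+|z_s|)$, which is integrable.

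Put $\mathcal G=\int_{s_0}^\infty EG_s(X)\,ds$. This is finite because $E|z_s(X)|\le Ce^{s/2}E|(QX)_0|$. Since $U_s\to0$ uniformly as $s\to\infty$, Lemma 4.2 gives
$$E\big[\gamma(X)\cdot(QX-Z)_0\big]\ge EU_{s_0}(X)+\mathcal G .$$

For the last term of (8), Minkowski's inequality, Lemma 4.2 and the Cauchy–Schwarz inequality give
$$E|\gamma(X)|^2\le C\Big(\int_{s_0}^\infty e^{s/2}\big(\rho_sEG_s(X)\big)^{1/2}ds\Big)^2\le C\,\mathcal G\int_{s_0}^\infty e^s\rho_s\,ds\le C_2\,a\,\mathcal G .$$
The constant $C_2$ depends on neither $a$ nor $\pi$. Choose $a=1/C_2$. Then (8) is at least
$$2EU_{s_0}(X)=2ae^{2\eta s_0}Ee^{-|WX|^2/2}=c\,Ee^{-|W\theta|^2/4},$$
which is (2). ∎

## 5. Discussion

### 5.1. The form of the improvement

The correction (7) is a multiscale relative of the James–Stein estimator. When a window of the data is small compared with the fluctuations at scale $s$, the term $DU_s$ pulls the corresponding stretch of the estimate toward zero. The term $g_s$ slightly reduces the smoothing on that stretch. It cancels a cross term of indefinite sign, and this is why the improvement holds for rough signals as well as smooth ones. We have not optimized the constant in (2), and we make no claim about the size of the gain in applications.

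### 5.2. Lévy priors

Theorem 3.1 covers heavy-tailed forecasts, whereas Theorem 2.4 concerns linear smoothers. The formal Bayes smoother for a symmetric $\alpha$-stable prior is nonlinear, and we do not treat it. Heuristically, confining such a prior to radius $b$ changes its score by $b^{-\alpha-1}$ per site. This suggests comparing a Bayes risk difference $b^{-2\alpha-2}$ with a probability $b^{-d}$. We therefore conjecture that the critical dimension is $2+2\alpha$. For $\alpha=2$ this agrees with Corollary 2.6, and for the Cauchy process it would be four.

---

# Supplementary Material

## Appendix A. Preliminaries

### A.1. Sequences attached to the unit roots

**Lemma A.1.** *For $n$ large, the restrictions of the sequences (3) to $\{0,\dots,n-1\}$ are linearly independent.*

*Proof.* The sequence $v_{jk}$ equals $e^{it\omega_j}$ times a vector polynomial of degree $k$ with leading coefficient $i^ke_j(\omega_j)/k!$. Exponential polynomials with distinct frequencies are linearly independent on $t\ge0$. At a common frequency the vectors $e_j(\omega_j)$ are orthonormal, so the terms of highest degree cannot cancel. Hence the $v_{jk}$ are independent on $t\ge0$.

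The linear relations valid on $\{0,\dots,n-1\}$ form a decreasing family of finite-dimensional spaces with trivial intersection. These spaces are therefore trivial for large $n$. ∎

### A.2. A small ball estimate

Assume (H) and $\det Q\not\equiv0$. Choose intervals $O_j$ centered at $\omega_j$, of one small common length, so that intervals at distinct frequencies are disjoint. We take them small enough that (1) holds on $O_j$ and the unlisted eigenvalues of $Q$ are bounded below there.

For $\ell=(\ell_1,\dots,\ell_J)$ with $\ell_j\ge1$, define $Q_\ell$ by replacing $\lambda_j$ with $\max(\lambda_j,\ell_j^{-2p_j})$ on $O_j$. Put
$$\|\theta\|_{\mathcal H}^2=\sum_t\langle t\rangle^{-2\bar p-2}|\theta_t|^2,\qquad w(\theta)=e^{-\|\theta\|_{\mathcal H}^2/2},$$
and let $\mathcal H$ be the corresponding Hilbert space.

**Lemma A.2.** *Let $\theta$ be centered, stationary and Gaussian, with spectral density $F\le2Q_\ell^{-1}$. Let $P^w$ be its law tilted by $w/Ew$. Then:*

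*(a) $Ew\ge c\prod_j\ell_j^{-p_j^2/2}$.*

*(b) $P^w(\mathcal K_*)\ge3/4$.*

*(c) If every $p_j$ equals one, then $E^w|\theta_t|^2\le C\langle t\rangle$.*

*Proof.* Use the spectral representation $\theta_t=\int e^{it\omega}d\zeta(\omega)$, and set
$$Y_{jk}=\int_{O_j}(\omega-\omega_j)^ke_j(\omega)^*d\zeta(\omega),\qquad\tilde\theta=\theta-\sum_{j,k}Y_{jk}v_{jk}.$$
With $u=\omega-\omega_j$, we have $e_j^*Fe_j\le C\min(|u|^{-2p_j},\ell_j^{2p_j})$ on $O_j$. Hence
$$E|Y_{jk}|^2\le C\ell_j^{2p_j-2k-1}.$$
Taylor's formula for $\langle t\rangle|u|\le1$, and the triangle inequality otherwise, give
$$\Big|e^{it\omega}e_j(\omega)-\sum_{k<p_j}u^kv_{jk}(t)\Big|\le C\min\big\{(\langle t\rangle|u|)^{p_j},(\langle t\rangle|u|)^{p_j-1}\big\}.$$
What remains of $\theta$ after removing the directions $e_j(\omega)$ on the intervals $O_j$ has bounded spectral density. Integrating, we obtain
$$E|\tilde\theta_t|^2\le C\langle t\rangle^{2\bar p-1}. \tag{9}$$

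(a) Let $\mathsf C$ and $\tilde{\mathsf C}$ be the covariance operators of $\theta$ and $\tilde\theta$ in the complexification of $\mathcal H$. By (9), $\operatorname{tr}\tilde{\mathsf C}\le C$. Each $v_{jk}$ belongs to $\mathcal H$, and by Cauchy–Schwarz,
$$\mathsf C\le(N+1)\Big(\tilde{\mathsf C}+\sum_{j,k}E|Y_{jk}|^2\,v_{jk}\otimes v_{jk}\Big).$$
For positive trace-class operators, $\det(I+A+B)\le\det(I+A)\det(I+B)$ and $\det(I+A)\le e^{\operatorname{tr}A}$. Therefore
$$\det(I+\mathsf C)\le C\prod_{j,k}\ell_j^{2p_j-2k-1}=C\prod_j\ell_j^{p_j^2}.$$
Since $Ew=\det(I+\mathsf C)^{-1/2}$, this proves (a).

(b) Under $P^w$, $\theta$ is centered Gaussian with covariance $\mathsf C(I+\mathsf C)^{-1}\le I$ in $\mathcal H$. So $E^w|\theta_t|^2\le d\langle t\rangle^{2\bar p+2}$. Chebyshev's inequality gives $P^w(\mathcal K_*^c)\le\frac1{16}\sum_t\langle t\rangle^{-2}<\frac14$.

(c) Since $\mathsf C(I+\mathsf C)^{-1}\le\mathsf C$, the tilt does not increase the variance of any variable in the closed linear span of $\theta$. So (9) also holds under $P^w$. By Lemma A.1, the $Y_{j0}$ are fixed linear functions of $W\theta-W\tilde\theta$. Their variances under $P^w$ are therefore bounded. The sequences $v_{j0}$ are bounded, so (9) gives (c). ∎

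## Appendix B. Proof of Lemma 2.2

Let $\delta$ be local, with $R(\pi,\delta)\le R(\pi,\delta_S)$ for every $\pi\in\mathcal P$. Then $E_\pi|\delta-\delta^\pi|^2\le\Delta(\pi)$, and so $E_\pi|\delta-\delta_S|^2\le4\Delta(\pi)$. For tempered $\theta$, define
$$h(\theta)=E\min\big(1,|\delta(\theta+Z)-\delta_S(\theta+Z)|^2\big).$$
By locality, $h$ is continuous on every $\mathcal K_{B,k}$. We have $\pi_n(\mathcal K)\min_{\mathcal K}h\le4\Delta(\pi_n)$, so $h(\theta^*)=0$ for some $\theta^*\in\mathcal K$.

Changing finitely many coordinates of $\theta^*$ replaces the law of $\theta^*+Z$ by an equivalent law. Thus $h$ vanishes at every such modification. Every tempered sequence is a limit of such modifications within one set $\mathcal K_{B,k}$. Hence $h\equiv0$, and $\delta(X)=\delta_S(X)$ almost surely under every $\pi\in\mathcal P$. ∎

## Appendix C. Proof of Theorem 2.8

### C.1. The case $\kappa<2$

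Take $\ell_j=\varepsilon^{-1/(2p_j+1)}$ for small $\varepsilon>0$. Then $0<Q_\ell\le I$. The matrix $Q_\ell$ does not depend on the choice of analytic eigenvectors, so $Q_\ell(-\omega)=\overline{Q_\ell(\omega)}$. Hence $Q_\ell^{-1}-I$ is the spectral density of a real centered stationary Gaussian law $\pi_\varepsilon$.

Its Bayes rule is the Wiener filter $I-Q_\ell$. The branch $\lambda_j$ is changed only on a set of length $O(1/\ell_j)$, so
$$\Delta(\pi_\varepsilon)=\int\operatorname{tr}\big[(Q_\ell-Q)^2Q_\ell^{-1}\big]\frac{d\omega}{2\pi}\le C\sum_j\ell_j^{-2p_j-1}\le C\varepsilon .$$
Since $w\le1$, Lemma A.2 gives $\pi_\varepsilon(\mathcal K_*)\ge\frac34Ew\ge c\varepsilon^{\kappa/2}$. The ratio tends to zero as $\varepsilon\to0$.

### C.2. The case $\kappa=2$

Roots of orders $1,2,3,4$ have weights $\frac13,\frac45,\frac97,\frac{16}9$, and roots of higher order have weight above $2$. In a sum equal to $2$, the weight $\frac45$ can occur at most twice, and each of $\frac97,\frac{16}9$ at most once. The denominators $5$, $7$ and $9$ then rule out all three. So there are exactly six roots, all of order one, and $\mathcal K_*=\mathcal K_{4\sqrt d,3}$.

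The construction below adapts the logarithmic cutoff of planar potential theory. The use of many scales is also familiar from proofs that Gaussian fields miss points in the critical dimension [5]. Let $L=2^\nu$ with $\nu$ a large integer, and put $m=L^{-2}$.

**Step 1: a Gaussian prior with finite range.** Let $A_0=(S+m)^{1/2}(Q+m)^{-1/2}$.

For real $\omega$ and small real $y$, we have $Q(\omega+iy)=Q(\omega)+iyQ'(\omega)+O(y^2)$, and $iyQ'(\omega)$ is skew-Hermitian. So the Hermitian part of $Q+m$ is at least $m/2$ in a strip $|y|\le c/L$. The same holds for $S+m$. The formula
$$B^{-1/2}=\frac2\pi\int_0^\infty(B+x^2)^{-1}dx$$
now shows that $A_0=(S+m)(S+m)^{-1/2}(Q+m)^{-1/2}$ is analytic in this strip and bounded there by $CL^2$. Its Fourier coefficients are real and bounded by $CL^2e^{-c|t|/L}$.

Truncate these coefficients at $|t|\le M$, where $M=O(\nu L)$ is large enough that the resulting filter $A$ satisfies $\sup_\omega\|A-A_0\|\le L^{-5}$. Put
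$$F=AA^*,\qquad\tilde Q=(I+F)^{-1}.$$
On the real line, $\|A_0\|\le\sqrt2L$, so $\|F-A_0^2\|\le4m^2$. Also $I+A_0^2=(1+2m)(Q+m)^{-1}$ and $A_0^2\ge m/2$. For large $L$, it follows that
$$F>0,\qquad(Q+m)^{-1}-2I\le F\le2(Q+m)^{-1},\qquad\|\tilde Q-Q\|\le2m. \tag{10}$$

Let $\theta=A\xi$, where under $P_0$ the $\xi_t$ are independent $N(0,I_d)$ vectors. By (10), $E_0|\theta_0|^2\le CL$, and Lemma A.2 applies with every $\ell_j=L$. In particular, $E_0w\ge cL^{-3}$.

**Step 2: an upper bound on small ball probabilities.** For an interval $\Lambda$ of $r$ integers, write $\|\theta\|_\Lambda^2=\sum_{t\in\Lambda}|\theta_t|^2$. We claim that there is $r_0$ such that, for each fixed $b$,
$$P_0(\|\theta\|_\Lambda\le2br)\le C_b\,(r/L)^3\qquad(r_0\le r\le L). \tag{11}$$

By stationarity, take $\Lambda=[0,r)$. For $\alpha\in\mathbb C^6$, let
$$h(t)=1_\Lambda(t)\sum_j\alpha_je^{it\omega_j}e_j(\omega_j),\qquad\hat h(\omega)=\sum_th(t)e^{-it\omega}.$$
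Then $\|h\|_\Lambda^2\le6r|\alpha|^2$. Choose $j$ with $|\alpha_j|$ maximal. For $|\omega-\omega_j|\le c_0/L$,
$$e_j(\omega)^*\hat h(\omega)=\alpha_jr+O\big(|\alpha|(c_0r+1)\big).$$
Indeed, other frequencies contribute bounded geometric sums, and the eigenvectors at the same frequency are orthonormal. For $c_0$ small and $r_0$ large, the modulus is at least $cr|\alpha|$. On this interval $(Q+m)^{-1}\ge cL^2e_je_j^*$. Thus (10) gives, for large $L$,
$$E_0\Big|\sum_th(t)^*\theta_t\Big|^2=\int\hat h^*F\hat h\,\frac{d\omega}{2\pi}\ge cLr^2|\alpha|^2-12r|\alpha|^2\ge c'Lr^2|\alpha|^2 .$$
By the minimax principle, the covariance matrix of $\theta|_\Lambda$ has six eigenvalues at least $cLr$. Each of the six corresponding independent Gaussian coordinates has modulus at most $2br$ with probability at most $Cb\sqrt{r/L}$. This proves (11).

**Step 3: the tilt.** By Lemma A.2(c), $E_0^w\|\theta\|_\Lambda^2\le Cr^2$ for every interval $\Lambda$ of length $r$ containing zero. Fix $b\ge1$ so that all such intervals satisfy
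$$P_0^w(\|\theta\|_\Lambda>br)\le\tfrac14. \tag{12}$$

Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. For each power of two $r\in[r_0,L]$, partition $[0,L)$ into $L/r$ intervals $\Lambda$ of length $r$. Define
$$u_r(\theta)=\max_\Lambda\chi\Big(\frac{\|\theta\|_\Lambda}{br}\Big),\qquad u=1+\sum_ru_r .$$
For large $\nu$, the number of scales $r$ lies between $\nu/2$ and $\nu+1$.

By (11), $P_0(u_r>0)\le C(r/L)^2$. The function $u_r$ is $1/r$-Lipschitz in the Euclidean norm, and its gradient vanishes almost everywhere on $\{u_r=0\}$. The law of $\theta|_{[0,L)}$ has a density because $F>0$. Therefore
$$(E_0u^4)^{1/4}\le1+C\sum_r(r/L)^{1/2}\le C, \tag{13}$$
$$E_0\|\nabla u\|^2\le C\sum_{r,r'}\frac{\min(r,r')^2}{rr'L^2}\le\frac{C\nu}{L^2}. \tag{14}$$

The variable $u(A\xi)$ depends only on the block $\xi|_{[-M,L+M)}$, whose length is $T=L+2M\le C\nu L$. Under a new law $P_1$, let this block and its translates by multiples of $T$ be independent and identically distributed, with density $u^2/E_0u^2$ relative to the standard Gaussian law. We keep $\theta=A\xi$. Let $\pi_L$ be the law of $\theta$ after an independent uniform shift from $\{0,\dots,T-1\}$. This law is stationary.

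The blocks are centered because $u$ is even. By (13) and Cauchy–Schwarz, their covariance matrices are at most $CI$. Hence
$$E_1|\theta_t|^2\le CL\quad\text{for all }t, \tag{15}$$
and $\pi_L\in\mathcal P$.

**Step 4: the mass of $\mathcal K_*$.** Fix $t\in[L/4,3L/4)$, and let $\mathcal E_t=\{\tau_t\theta\in\mathcal K_*\}$. Tilt $P_0$ by $w(\tau_t\theta)$. Under this tilt, Lemma A.2(b) and (12) show that $\mathcal E_t\cap\{u_r=1\}$ has probability at least $1/2$ for every scale $r$. So $u1_{\mathcal E_t}$ has tilted mean at least $\nu/4$. Since $w\le1$, Jensen's inequality gives
$$E_0[u^21_{\mathcal E_t}]\ge(E_0w)(\nu/4)^2\ge c\nu^2L^{-3}.$$

The constraints in $\mathcal E_t$ at sites of $[0,L)$ involve only the first block. Under $P_1$ they therefore hold with probability at least $E_0[u^21_{\mathcal E_t}]/E_0u^2$. By (15), the probability that any other constraint fails is at most
$$\sum_{|s|\ge L/4}CL\langle s\rangle^{-6}\le CL^{-4}.$$
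Thus $P_1(\mathcal E_t)\ge c\nu^2L^{-3}$. Averaging over the shift,
$$\pi_L(\mathcal K_*)\ge\frac{c\nu^2}{TL^2}. \tag{16}$$

**Step 5: the Bayes risk difference.** We work under $P_1$, with $X=\theta+Z$. Let $\psi$ be the random sequence that equals $2\nabla_\theta\log u(\tau_{kT}\theta)$ on $[kT,kT+L)$ for each $k\in\mathbb Z$, and vanishes elsewhere. The score of the law of $\xi$ is $-\xi+A^*\psi$.

Let $G$ be a smooth, compactly supported function of finitely many coordinates. Integrating by parts, first in $\xi$ and then in $Z$, gives
$$E_1\big[(\xi-A^*\psi)_t\,G(X)\big]=E_1\big[(A^*\nabla G(X))_t\big]=E_1\big[(A^*Z)_t\,G(X)\big].$$
Hence $E_1[\xi-A^*Z-A^*\psi\mid X]=0$. Apply the filter $\tilde QA$, which has summable coefficients. Since $\tilde QAA^*=I-\tilde Q$, we obtain
$$E_1[\theta\mid X]-SX=(Q-\tilde Q)X+(I-\tilde Q)E_1[\psi\mid X]. \tag{17}$$

For a sequence $Y$ whose law is invariant under $\tau_T$, write $\|Y\|_{\rm av}^2=T^{-1}\sum_{t=0}^{T-1}E_1|Y_t|^2$. A filter acts on this norm with bound at most the supremum norm of its transfer function. This follows from the spectral theorem after a uniform random shift.

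By (15), $\|X\|_{\rm av}^2\le CL$. By (14),
$$\|\psi\|_{\rm av}^2=\frac{4E_0\|\nabla u\|^2}{T\,E_0u^2}\le\frac{C\nu}{TL^2}.$$
Revealing the random shift can only decrease the Bayes risk. So $\Delta(\pi_L)$ is at most the squared $\|\cdot\|_{\rm av}$ norm of (17). Using (10), $0\le\tilde Q\le I$ and $T\le C\nu L$, we find
$$\Delta(\pi_L)\le Cm^2L+\frac{C\nu}{TL^2}\le\frac{C\nu}{TL^2}.$$
Together with (16), this gives $\Delta(\pi_L)/\pi_L(\mathcal K_*)\le C/\nu\to0$. ∎

## Appendix D. Necessity of (H) in Theorem 2.4

We apply Cohen's argument [4] at each frequency. The risk of a linear smoother is
$$R(\pi,\delta_S)=E_\pi|(Q\theta)_0|^2+\int\|I-Q(\omega)\|_{\rm F}^2\,\frac{d\omega}{2\pi},$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Let $\sigma_i$ be the singular values of $Q(\omega)$. Define $Q_1(\omega)$ by truncating the eigenvalues of $(Q^*Q)^{1/2}$ at one. Since $\operatorname{Re}\operatorname{tr}Q\le\sum_i\sigma_i$,
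$$\|I-Q\|_{\rm F}^2\ge\sum_i(1-\sigma_i)^2\ge\sum_i(1-\sigma_i)_+^2=\|I-Q_1\|_{\rm F}^2 .$$
Equality throughout requires that $Q(\omega)$ be Hermitian with $0\le Q(\omega)\le I$. If (H) fails, the inequality is therefore strict on a nonempty open set.

Write $Q_1=B_0Q$, where $B_0=Q_1Q^+$ and $Q^+$ is the Moore–Penrose inverse. The function $B_0$ is measurable, with $\|B_0\|\le1$ and $B_0(-\omega)=\overline{B_0(\omega)}$. Its Fejér means are real finite filters of norm at most one, and they converge to $B_0$ in $L^2$.

For a Fejér mean $B$ of high enough order, the smoother $I-BQ$ has a strictly smaller second term in the risk formula. Its first term is no larger for any $\pi$, because $\|B\|\le1$. So it dominates $S$. ∎

## Appendix E. Proof of Theorem 3.1

Write $\mathsf Ph(x)=\int f(y-x)h(y)\,dy$.

Suppose first that the walk is transient. Take a nonzero continuous $g\ge0$ with compact support, and let $h=1+\sum_{n\ge0}\mathsf P^ng$. By transience and the strong Markov property, $h$ is bounded. Since $h=\mathsf Ph+g$, it is also continuous. Consider Doob's transform
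$$q(y\mid x)=\frac{f(y-x)h(y)}{\mathsf Ph(x)} .$$
By stationarity, it reduces the risk by
$$E\log h(X_0)-E\log\mathsf Ph(X_{-1})=E\log\frac{h}{\mathsf Ph}(X_0)\ge0 .$$
This is the functional in the variational formula of Donsker and Varadhan [7]. It is positive for a constant series at a point where $g>0$. So the forecast is inadmissible.

Suppose now that the walk is recurrent, and let $q$ have risk no larger than that of the random walk forecast for every bounded stationary series. We may take $k\ge1$. Put
$$\phi(x_{-k},\dots,x_0)=\log\frac{q(x_0\mid x_{-k},\dots,x_{-1})}{f(x_0-x_{-1})}.$$
A periodic sequence with uniform random phase is bounded and stationary. So the sum of $\phi$ over one period of any periodic sequence is nonnegative.

Run the walk $Y$ from $Y_{1-k}=\dots=Y_0=0$, and write $\phi_t=\phi(Y_{t-k},\dots,Y_t)$. By recurrence and positivity of $f$, the block $(Y_{t-k},\dots,Y_t)$ almost surely visits every nonempty open set infinitely often.

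Whenever $|Y_t|\le1$ for $n-k<t\le n$, repeat the word $(Y_{1-k},\dots,Y_n)$ periodically. The $k$ terms of $\phi$ that straddle the junction are bounded by continuity. Hence $\sum_{t=1}^n\phi_t\ge-C$ for infinitely many $n$. On the other hand,
$$\prod_{t=1}^n\frac{1+e^{\phi_t}}2=\exp\Big(\frac12\sum_{t=1}^n\phi_t\Big)\prod_{t=1}^n\cosh(\phi_t/2)$$
is a nonnegative martingale, so it is almost surely bounded. It follows that $\prod_t\cosh(\phi_t/2)<\infty$, and hence $\phi_t\to0$. Since $\phi$ is continuous and every open set of blocks is visited infinitely often, $\phi\equiv0$. Thus $q$ is the random walk forecast. ∎
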